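# Minimax Prediction in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bresler and Karzand showed that moment matching on a known tree learns all order-$k$ marginals of a zero-field Ising model on $p$ nodes to accuracy $\eta$ from $O(\eta^{-2}k\log p)$ samples. We show that the graph need not be a tree. For binary variables on any directed acyclic graph of bounded in-degree, with conditional probabilities bounded away from zero, $\Theta(\eta^{-2}k\log(ep/k))$ samples are necessary and sufficient. Depth and treewidth play no role, although a single marginal may have $2^k-1$ degrees of freedom. A second bound allows arbitrarily strong interactions and gives the exact rate for tree Ising models. Both follow from a Gaussian comparison inequality. It also shows that, on every graph and for every seminorm loss, moment matching is within a factor 18 of the asymptotic minimax risk once each possible parent configuration is expected to appear logarithmically often.**

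## I. Introduction

A fitted graphical model is typically queried many times, each time about a few variables. Its quality for this purpose is measured by the local total variation

$$\mathcal L^{(k)}(P,Q)=\max_{|S|\le k}d_{\mathsf{TV}}(P_S,Q_S),\tag{I.1}$$

where $P_S$ is the marginal on $S$. This loss controls the average error of every posterior of one variable given $k-1$ others [4].

Bresler and Karzand [5] studied (I.1) for zero-field Ising models on a known tree. Their main theorem says that, with $n$ samples and probability $1-\delta$, the moment matching estimator satisfies

$$\mathcal L^{(k)}(P,Q)\le\sqrt{80\,k\log(p/\delta)/n}\qquad\text{for all }k.\tag{I.2}$$

Their lower bound on the sample size is of order $\eta^{-2}\max\{k,\log p\}$.

The proof of (I.2) embeds any $k$ variables in a tree model on $2k$ nodes. Other graphs admit no such reduction. Indeed, every law on $k$ bits is the output of a Boolean circuit fed with biased coins, and hence a marginal of a network of in-degree two.

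**Motivating Question:** Does a sample size linear in $k$ and logarithmic in $p$ suffice beyond trees?

We show that it does, for the same estimator, on every directed acyclic graph. Suppose the variables are binary and each possible configuration of a node and its parents has probability at least $\lambda$. Then

$$n=O\Big(\frac{k\log(ep/k)+k/\lambda}{\eta^2}+\frac{\log(p/\lambda)}{\lambda}\Big)\tag{I.3}$$

samples give $\mathcal L^{(k)}\le\eta$ with probability $0.99$. The terms $k\log(ep/k)$ and $k/\lambda$ are necessary for every estimator, and the last term is necessary for moment matching. A companion bound replaces $k/\lambda$ by the dimension of the marginal model and puts no restriction on interaction strengths. On trees it sharpens (I.2) and closes the gap left in [5].

There are two reasons why (I.3) holds. First, conditioning on a typical value of $k$ bits carries only $O(k)$ units of information, which all the parameters must share. So although the probability of that value may depend on every parameter, its total sensitivity to them is small. Second, this first-order reasoning remains valid when $n$ is far smaller than the number of parameters. We justify it by joining two reweighted fits along a smooth random path whose velocity is dominated by a Gaussian.

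### A. Related work

The closest result is [5]. For an unknown zero-field tree, Boix-Adserà, Bresler and Koehler [2], following [4], obtain the optimal rate at $k=2$ and lose a factor $k2^k$ in the error at order $k$. Choo et al. [7] give polynomial conversions from pairwise accuracy for the leaves of a tree. Learning the whole joint distribution requires a sample size that grows with the number of parameters; see [1], [6], [8], and [12] for probabilistic circuits.

For a single query to a Bayesian network, Van Allen et al. [16] prove asymptotic normality and compute the variance. Yin and Wang [18] obtain Cramér–Rao-type bounds for a plug-in value estimate in a Markov decision process, under a sample size condition that grows with the horizon. Single-query bounds do not give (I.3), since a union bound over the events of $k$ bits costs $2^k$. Greiner, Grove and Schuurmans [10] observed that unseen parent configurations can ruin plug-in answers.

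Several of our ingredients are borrowed. The rotation argument is due to Maurey and Pisier [13], and our weights are a form of Rubin's Bayesian bootstrap [15]. Theorem III.4 is an analogue, for a nonlinear estimator, of the Gaussian characterization of Giné and Zinn [9] for the empirical measure. Lemma IV.4(ii) adapts the entropic proof of Chang's inequality [11]. A convexity comparison for products along a path appears in [5, Lemma V.6], where it is credited to Koehler and Boix-Adserà.

## II. Model and Notation

Let $\mathsf G$ be a known directed acyclic graph on $\{1,\dots,p\}$, $p\ge2$, numbered so that parents precede children. Variables take values in an alphabet $\mathcal X$ of size $q\ge2$. The letters $C,c$ denote positive universal constants.

A *context* is a pair $u=(i,a)$ with $a\in\mathcal X^{\mathrm{pa}(i)}$, identified with the event $\{X_{\mathrm{pa}(i)}=a\}$. A *cell* $(u,z)$ is the event $u\cap\{X_i=z\}$. A parameter $\vartheta\in\Theta$ assigns to each context a distribution $\vartheta_u$ on $\mathcal X$, called a *row*, and defines

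$$P_\vartheta(x)=\prod_{i=1}^p\vartheta_{(i,x_{\mathrm{pa}(i)})}(x_i).\tag{II.1}$$

No row appears twice in this product. Consequently,

$$\mathbb E P_\vartheta=P_{\mathbb E\vartheta}\quad\text{whenever the rows of }\vartheta\text{ are independent.}\tag{II.2}$$

Let $\gamma(P)$ and $\lambda(P)$ be the smallest *nonzero* probabilities of a context and of a cell, respectively. At most $p/\gamma(P)$ contexts and $p/\lambda(P)$ cells have positive probability, and $\lambda(P)\le\gamma(P)$. If in-degrees are at most $\Delta$ and all row entries are at least $\alpha$, then $\lambda(P)\ge\alpha^{\Delta+1}$.

Let $d_k(\mathsf G)$ be the largest rank of the differential of $\vartheta\mapsto(P_\vartheta)_S$, over $\vartheta\in\Theta$ and $|S|\le k$. Differentials act on directions whose rows sum to zero.

*a) Estimation:* We observe $n$ independent samples from $P=P_\theta$. Let $N_u$ be the number of samples in the context $u=(i,a)$. Let $\widehat\theta_u$ be the empirical law of $X_i$ among them, or the uniform law if $N_u=0$. The moment matching (maximum likelihood) estimator is $Q=P_{\widehat\theta}$.

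*b) The Gaussian limit:* Write $\Sigma(\nu)=\operatorname{diag}(\nu)-\nu\nu^{\top}$. Given $\vartheta$, take independent vectors $\zeta_u\sim N(0,\Sigma(\vartheta_u)/P_\vartheta(u))$, with $\zeta_u=0$ if $P_\vartheta(u)=0$. Define the Gaussian signed measure

$$W_\vartheta=dP_\vartheta[\zeta].$$

When all entries of $\vartheta$ are positive, $\zeta$ is the standard Gaussian vector for the Fisher norm

$$|h|_\vartheta^2=\sum_{u,z}P_\vartheta(u)\,h_u(z)^2/\vartheta_u(z),$$

so $W_\vartheta$ has the Cramér–Rao covariance.

## III. Main Result

**Theorem III.1.** *Let $P$ be a Bayesian network on any directed acyclic graph $\mathsf G$, and let $\delta\in(0,1)$. Make either of the choices*

$$\text{(a)}\quad\rho=\lambda(P),\ \ D_k=\frac{k\log q}{\lambda(P)};\qquad\qquad\text{(b)}\quad\rho=\gamma(P),\ \ D_k=d_k(\mathsf G).$$

*If $n\ge C\rho^{-1}\log\frac{p}{\rho\delta}$, then with probability at least $1-\delta$, for all $1\le k\le p$,*

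$$\mathcal L^{(k)}(P,Q)\le C\sqrt{\frac{k\log(ep/k)+D_k+\log(1/\delta)}{n}}.$$

Choice (a) gives (I.3). Choice (b) lets row entries approach zero and one, and it yields the following strengthening of (I.2).

**Corollary III.2 (Tree Ising models).** *Let $P$ be any zero-field Ising model on a known tree, and let $Q$ be the zero-field model on that tree matching the empirical edge correlations. For every $n$, with probability at least $1-\delta$, for all $1\le k\le p$,*

$$\mathcal L^{(k)}(P,Q)\le C\sqrt{\frac{k\log(ep/k)+\log(1/\delta)}{n}}.$$

The theorem also reaches undirected graphs with cycles. Given a graph of maximum degree $\Delta$, fix a proper coloring with $\Delta+1$ colors. A *sweep* of the Gibbs sampler updates the color classes in turn.

**Corollary III.3 (Graphs with cycles).** *Let $P$ be a binary Markov random field on a known graph of maximum degree $\Delta$, with all single-site conditional probabilities at least $\alpha>0$. Suppose that $T\ge1$ sweeps from the uniform law come within $\eta\in(0,1)$ of $P$ in $\mathcal L^{(k)}$. Then, from*

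$$C_{\Delta,\alpha}\,T\,\eta^{-2}\big(k\log(epT/k)+\log(1/\delta)\big)$$

*samples, one can compute in polynomial time a sampler whose law is within $2\eta$ of $P$ in $\mathcal L^{(k)}$ with probability at least $1-\delta$. If the Dobrushin influences on each site sum to at most $\beta<1$, one may take $T=\lceil\log(k/\eta)/\log(1/\beta)\rceil$.*

The comparison behind these results is not specific to marginals. For any seminorm $\|\cdot\|$ on signed measures on $\mathcal X^p$, put

$$\Gamma=\sup_{\vartheta\in\Theta}\mathbb E\|W_\vartheta\|.$$

The worst error over any bounded class of queries is such a seminorm.

**Theorem III.4 (Every graph and every seminorm).** *If $n\ge C\gamma(P)^{-1}\log(p/\gamma(P))$, then*

$$\mathbb E\|Q-P\|\le18\,\Gamma/\sqrt n.$$

*Conversely, every sequence of estimators $\psi_n$ satisfies*

$$\liminf_{n\to\infty}\sqrt n\,\sup_P\mathbb E\|\psi_n-P\|\ge\Gamma,$$

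*where the supremum is over networks on $\mathsf G$ meeting this sample size condition.*

This converse is asymptotic. The lower bounds below hold at finite sample sizes. We say that a class *needs* $m$ samples if, with fewer, every estimator has $\mathcal L^{(k)}$ error greater than $\eta$ with probability at least $1/2$ under some member of the class.

**Theorem III.5 (Necessary sample sizes).** *Let $q=2$, $p\ge C$, $2\le k\le p$ and $0<\eta\le c$.*

1. *The zero-field Ising models on any given tree need $c\eta^{-2}k\log(ep/k)$ samples. So do the product distributions with marginal probabilities in $[1/4,3/4]$, which are networks on every $\mathsf G$.*
2. *If $k\ge C$ and $2^{-k/2}\le\lambda\le1/4$, then on some graph the networks with $\lambda(P)\ge\lambda$ need $c\eta^{-2}k/\lambda$ samples.*
3. *If $p$ is odd and $p^{-1/5}\le\lambda\le1/4$, there is a network of in-degree two with $\gamma(P)=\lambda(P)=\lambda$ such that, for every $n\le(\log p)/(8\lambda)$, moment matching has $\mathcal L^{(2)}(P,Q)\ge1/10$ with probability at least $1/2$.*

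*Proof.* We use a standard fact, which follows by taking a majority vote. If two products of signs have means in $\{0,\epsilon\}$, with $\epsilon\le1/2$, and differ in $t\le\epsilon^{-2}$ coordinates, then their total variation distance is at least $c\epsilon\sqrt t$. Below, $\epsilon=C_1\eta/\sqrt s$ for a large constant $C_1$.

For part 1, parametrize the model by $p-1$ independent signs. These are the edge products in the Ising case, and all but one of the variables in the product case, the last being uniform. Let $s=\max\{1,\lfloor k/16\rfloor\}$. Any $s$ signs are determined by at most $k$ variables.

The sparse Varshamov–Gilbert lemma [14] gives a family of $s$-subsets with pairwise symmetric differences at least $s/2$ and log-cardinality $L\ge\frac s8\log(1+\frac{p-1}{2s})$. For each subset, give its signs mean $\epsilon$ and the others mean zero. These models are $c\epsilon\sqrt s$-separated in $\mathcal L^{(k)}$.

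For part 2, take $b=\lfloor\log_2(1/\lambda)\rfloor-2$ uniform selector bits and $s=k-b$ output signs, each having all the selectors as parents. The remaining nodes are isolated and uniform. Give each of the $2^bs$ output rows mean $0$ or $\epsilon$, so that $\lambda(P)\ge2^{-b-2}\ge\lambda$.

The Varshamov–Gilbert lemma gives a family of such choices at pairwise Hamming distance at least $2^bs/8$, with log-cardinality $L\ge c2^bs\ge ck/\lambda$. If two choices differ in $t_a$ rows at selector value $a$, their total variation distance on these $k$ variables is at least

$$2^{-b}\sum_ac\epsilon\sqrt{t_a}\ \ge\ 2^{-b}\sum_a\frac{c\epsilon\,t_a}{\sqrt s}\ \ge\ \frac{c\epsilon\sqrt s}8.$$

In both families the separation exceeds $2\eta$, and each model has KL divergence at most $s\epsilon^2=C_1^2\eta^2$ from the uniform law. Fano's inequality bounds the failure probability below by $1-(nC_1^2\eta^2+\log2)/L$. This proves parts 1 and 2. Part 3 is proved in the Appendix. □

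## IV. Proof of the Main Result

### A. Event of interest and a reweighted estimator

Write $\gamma=\gamma(P)$. Our hypotheses ensure that $n\gamma\ge60$. Let $U$ be the set of contexts with $P(u)>0$, and put $m_u=\lfloor nP(u)/4\rfloor$ for $u\in U$. Then

$$m_u-2\ge nP(u)/5.\tag{IV.1}$$

Define $\mathsf E=\{N_u\ge2m_u\text{ for all }u\in U\}$. By the Chernoff bound,

$$\mathbb P[\mathsf E^c]\le(p/\gamma)e^{-n\gamma/8}.\tag{IV.2}$$

The following construction is used only in the analysis. For each $u=(i,a)\in U$, list the values of $X_i$ in the samples that fall in $u$. If the list is shorter than $2m_u$, pad it with fresh draws from $\theta_u$. Draw $2m_u$ items from it uniformly without replacement and call them $A^+_{u,j},A^-_{u,j}$, for $j\le m_u$.

*All entries of the array $A$ are independent, and $A^\pm_{u,j}\sim\theta_u$.* To see this, condition on the first $i-1$ coordinates of all samples and on everything constructed for earlier nodes. The lists for node $i$ then have known lengths and consist of independent draws from their rows. So the selected entries have the stated product law, whatever the conditioning.

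Independently, let $v=(v_u)_{u\in U}$ consist of independent uniform unit vectors $v_u\in\mathbb R^{m_u}$. Let $e_z$ be the point mass at $z$. Set $B_{u,j}(v)=A_{u,j}^{\operatorname{sgn}v_{u,j}}$ and

$$\vartheta_u(v)=\sum_{j=1}^{m_u}v_{u,j}^2\,e_{B_{u,j}(v)}\qquad(u\in U).\tag{IV.3}$$

For $u\notin U$, set $\vartheta_u(v)=\theta_u$. Write

$$\widetilde P=P_{\vartheta(v)},\qquad R=\max_{u\in U}\frac{\widetilde P(u)}{P(u)}.$$

Each $\vartheta_u(v)$ is supported within the support of $\theta_u$, so $\widetilde P\ll P$. Let $\widetilde W$ have the law of $W_{\vartheta(v)}$ conditionally on $(A,v)$.

**Lemma IV.1.** *For every convex $\Psi\ge0$, we have $\mathbb E[\Psi(Q-P)\mathbf 1_{\mathsf E}]\le\mathbb E\Psi(\widetilde P-P)$.*

*Proof.* Given data in $\mathsf E$, the rows $\vartheta_u(v)$, $u\in U$, are independent with means $\widehat\theta_u$. For $u\in U$, the support of $\widehat\theta_u$ lies in that of $\theta_u$. By induction on the nodes, $Q$ never reaches a context outside $U$, so those rows are irrelevant. Thus (II.2) gives $Q=\mathbb E[\widetilde P\mid\text{data}]$ on $\mathsf E$. Apply Jensen's inequality. □

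The next three lemmas are proved in Sections IV-C to IV-E.

**Lemma IV.2 (Gaussian comparison).** *For every convex $\Psi\ge0$,*

$$\mathbb E\Psi(\widetilde P-P)\le\mathbb E\Psi\big(15\sqrt{R/n}\;\widetilde W\big).$$

**Lemma IV.3.** *Let $\mathcal B\supseteq U$ be a collection of events, each of $P$-probability at least $\rho$. Put*

$$M=\max_{B\in\mathcal B}\Big|\frac{\widetilde P(B)}{P(B)}-1\Big|,\qquad r=10^{-5}n\rho.$$

*If $r\ge\max\{2,\log|\mathcal B|\}$, then $\|M\|_{L^r}\le1/6$. In particular, $\mathbb ER\le7/6$ and $\mathbb P[M>1/2]\le3^{-r}$.*

**Lemma IV.4.** *Fix $\vartheta\in\Theta$. Let $Y$ be a function of $X$, and let $(W_\vartheta)_Y$ be the image of $W_\vartheta$ under $Y$.*

*(i) For every real function $f$, $\operatorname{Var}W_\vartheta(f)\le\operatorname{Var}_{P_\vartheta}f$.*

*(ii) $\mathbb E\|(W_\vartheta)_Y\|_1\le\sqrt{H(Y)/\lambda(P_\vartheta)}$, where $H(Y)$ is the entropy of $Y$ under $P_\vartheta$.*

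*(iii) If $(W_\vartheta)_Y$ lies almost surely in a subspace of dimension $d$, then $\mathbb E\|(W_\vartheta)_Y\|_1\le\sqrt d$.*

### B. Deduction of the theorems

*Proof of Theorem III.1.* In case (b), take $\mathcal B=U$. In case (a), add all cells of positive probability. Then $|\mathcal B|\le2p/\rho$ and Lemma IV.3 applies.

Put $\ell=\log(4/\delta)$. For nonempty $S$, put $a_S=|S|\log(2ep/|S|)$, so that $\sum_Se^{-a_S}\le1$. Define

$$\tau_S=\sqrt{2D_{|S|}}+\sqrt{a_S+\ell},\qquad\|\mu\|=\max_{S\neq\emptyset}\frac{\|\mu_S\|_1}{\tau_S}.$$

Call $\vartheta$ *good* if $\mathbb E\|(W_\vartheta)_S\|_1\le\sqrt{2D_{|S|}}$ for all $S$. In case (b), every $\vartheta$ is good by Lemma IV.4(iii). In case (a), $M\le1/2$ and $\widetilde P\ll P$ imply $\lambda(\widetilde P)\ge\rho/2$. Since $H(X_S)\le|S|\log q$, Lemma IV.4(ii) then shows that $\vartheta(v)$ is good.

By Lemma IV.4(i), $\|(W_\vartheta)_S\|_1$ is a maximum of centered Gaussians of variance at most one. It therefore exceeds its mean by $s$ with probability at most $e^{-s^2/2}$ [3, Theorem 5.8]. For good $\vartheta$ and $t\ge2$,

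$$\mathbb P[\|W_\vartheta\|>1+t]\le\sum_Se^{-t^2(a_S+\ell)/2}\le e^{-t\ell}.$$

Integrating over $t\ge2$ gives

$$\mathbb E(\|W_\vartheta\|-3)_+\le\delta/4.\tag{IV.4}$$

Whatever the value of $M$, we also have

$$\mathbb E\big[\|\widetilde W\|\mid A,v\big]\le4\sqrt{p/\rho}.\tag{IV.5}$$

In case (b) this follows from (IV.4). In case (a), $\widetilde P$ charges at most $p/\rho$ cells, which bounds the dimension of the support of $\zeta$. Now use $\|\widetilde W\|\le\|\widetilde W\|_1$ and Lemma IV.4(iii).

Apply Lemmas IV.1 and IV.2 to

$$\Psi(\mu)=\big(\sqrt n\,\|\mu\|/19-3\big)_+.$$

When $M\le1/2$, we have $15\sqrt R\le19$ and use (IV.4). Otherwise we use $R\le1/\rho$ and (IV.5). This yields

$$\mathbb E[\Psi(Q-P)\mathbf 1_{\mathsf E}]\le\frac\delta4+\frac{4\sqrt p}{\rho}\,3^{-r}\le\frac\delta2.$$

Also $\mathbb P[\mathsf E^c]\le\delta/2$ by (IV.2). By Markov's inequality, $\Psi(Q-P)\le1$ with probability at least $1-\delta$. On that event, $d_{\mathsf{TV}}(P_S,Q_S)\le38\,\tau_S/\sqrt n$ for all $S$. Since $\tau_S$ increases with $|S|$, the theorem follows. □

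*Proof of Corollary III.2.* The proof of case (b) is unchanged if each $X_S$ is replaced by a statistic $Y_S$ whose law, as a function of $\vartheta$, has a differential of rank at most $D_{|S|}$.

The root spin and the $p-1$ edge products are independent. They form a network on the empty graph, for which $\gamma=1$. Take $Y_S=(X_iX_j)_{i,j\in S}$, a function of the edge products. Moment matching in this network gives $Y_S$ the same law as the Ising estimator $Q$ does. Both $P_S$ and $Q_S$ are invariant under a global sign flip, so their distance equals the distance between the two laws of $Y_S$.

As in [5], the subtree spanned by $S$ splits, at the nodes of $S$ and at its branch points, into at most $2|S|$ edge-disjoint paths. The law of $Y_S$ is a polynomial in the correlations of these paths, so we may take $D_k=2k$. This proves the claim for $n\ge C\log(p/\delta)$. For smaller $n$, the asserted bound exceeds one once its constant is large enough. □

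*Proof of Theorem III.4.* Lemmas IV.1 to IV.3, with $\mathcal B=U$, give

$$\mathbb E[\|Q-P\|\mathbf 1_{\mathsf E}]\le15\sqrt{7/6}\;\Gamma/\sqrt n\le17\,\Gamma/\sqrt n.$$

To handle $\mathsf E^c$, we bound the diameter of the model. At an interior point $\vartheta$, project $\zeta$ onto a direction $h$ in the Fisher inner product. Jensen's inequality gives

$$\|dP_\vartheta[h]\|\le\sqrt{\pi/2}\,\Gamma\,|h|_\vartheta.$$

Along a segment $\vartheta^t=(1-t)\vartheta^0+t\vartheta^1$ between interior points, with $h=\vartheta^1-\vartheta^0$, each row satisfies $\sum_zh_u(z)^2/\vartheta_u^t(z)\le1/t+1/(1-t)$. Hence $|h|^2_{\vartheta^t}\le p/(t(1-t))$. Integrating over $t$, and extending to the boundary by continuity, shows that the diameter is at most $4\sqrt p\,\Gamma$. By (IV.2) and the sample size condition, $\mathsf E^c$ contributes at most $\Gamma/\sqrt n$. This proves the upper bound.

For the converse we use the local asymptotic minimax theorem [17, Theorem 8.11]. It states that, at a point where the model is differentiable in quadratic mean with nonsingular Fisher information, the limiting local minimax risk for a differentiable functional under a bowl-shaped loss is at least the expected loss of the Cramér–Rao Gaussian. At each interior $\vartheta$ this gives the lower bound $\mathbb E\|W_\vartheta\|$. The local alternatives meet our sample size condition for large $n$.

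Finally, the supremum over interior points equals $\Gamma$. Indeed, let interior points $\vartheta'$ tend to $\vartheta$. The part of $W_{\vartheta'}$ coming from rows with $P_\vartheta(u)>0$ is a Gaussian whose covariance converges to that of $W_\vartheta$. The remainder is independent and centered, so it can only increase the expected seminorm. □

### C. Rotation on spheres (Proof of Lemma IV.2)

*a) Symmetrization:* Almost surely $v$ has no zero coordinate. Given $v$, the parameters $\vartheta(v)$ and $\vartheta(-v)$ then use disjoint entries of $A$, so they are independent. By (II.2), $\mathbb E[P_{\vartheta(-v)}\mid v]=P$. Jensen's inequality gives

$$\mathbb E\Psi(\widetilde P-P)\le\mathbb E\Psi\big(P_{\vartheta(v)}-P_{\vartheta(-v)}\big).$$

*b) Rotation:* Independently for each $u$, let $w_u$ be a uniform unit vector orthogonal to $v_u$. The path $v(t)=v\cos t+w\sin t$ runs from $v$ to $-v$ as $t$ runs from $0$ to $\pi$. For each $t$, the pair $(v(t),-\dot v(t))$ has the law of $(v,w)$ and is independent of $A$.

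The map (IV.3) is continuously differentiable, because the weight $v_{u,j}^2$ and its derivative both vanish where the sign changes. Its derivative in the direction $w$ is

$$h_u(v,w)=2\sum_jv_{u,j}w_{u,j}\,e_{B_{u,j}(v)}\qquad(u\in U),$$

and $h_u=0$ for $u\notin U$. Therefore

$$P_{\vartheta(v)}-P_{\vartheta(-v)}=\int_0^\pi dP_{\vartheta(v(t))}\big[h(v(t),-\dot v(t))\big]\,dt.$$

Jensen's inequality over $t$ now yields

$$\mathbb E\Psi(\widetilde P-P)\le\mathbb E\Psi\big(dP_{\vartheta(v)}[\pi h(v,w)]\big).\tag{IV.6}$$

*c) Passing to a Gaussian:* Condition on $(A,v)$. Let $\chi_u$ be independent chi variables with $m_u-1$ degrees of freedom, and put $b_u=\mathbb E\chi_u$. Since $\operatorname{Var}\chi_u\le1$, we have $b_u^2\ge m_u-2$.

The argument of $\Psi$ on the right of (IV.6) is linear in $w$. Replacing $w_u$ by $\chi_uw_u/b_u$ can therefore only increase the expectation. The vector $\chi_uw_u$ is Gaussian with covariance $I-v_uv_u^\top$. After the replacement, the rows $\pi h_u$ are independent centered Gaussians with covariances

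$$\frac{4\pi^2}{b_u^2}\Big(\sum_jv_{u,j}^2\,e_{B_{u,j}}e_{B_{u,j}}^\top-\vartheta_u\vartheta_u^\top\Big)=\frac{4\pi^2}{b_u^2}\,\Sigma(\vartheta_u).$$

Rows with $\widetilde P(u)=0$ contribute nothing to the differential. For the other rows, (IV.1) gives

$$\frac{4\pi^2}{b_u^2}\le\frac{20\pi^2}{nP(u)}\le\frac{225R}{n\widetilde P(u)}.$$

Add independent centered Gaussian noise to raise each of these covariances to $\frac{225R}{n}\Sigma(\vartheta_u)/\widetilde P(u)$. Again the expectation can only increase. The resulting signed measure has the conditional law of $15\sqrt{R/n}\,\widetilde W$. □

### D. A self-bounding argument (Proof of Lemma IV.3)

We have $R\le1+M$. For $B\in\mathcal B$, Lemma IV.4(i) bounds the conditional variance of $\widetilde W(B)$ by $\widetilde P(B)\le(1+M)P(B)$. Apply Lemma IV.2 with $\Psi(\mu)=|\mu(B)|^r$. A standard Gaussian has $L^r$ norm at most $\sqrt r$, so

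$$\Big\|\frac{\widetilde P(B)}{P(B)}-1\Big\|_{L^r}\le15\sqrt{\frac r{n\rho}}\,\big(1+\|M\|_{L^r}\big).$$

Taking the maximum over $B$ costs a factor $|\mathcal B|^{1/r}\le e$. Thus

$$\|M\|_{L^r}\le0.13\,\big(1+\|M\|_{L^r}\big).$$

Since $M$ is bounded, we may rearrange to get $\|M\|_{L^r}\le1/6$. The remaining claims follow from $R\le1+M$ and Markov's inequality. □

### E. Size of the Gaussian limit (Proof of Lemma IV.4)

In this subsection, write $P=P_\vartheta$ and $W=W_\vartheta$. Sums range over events of positive probability.

Since $\zeta_u$ vanishes outside the support of $\vartheta_u$, differentiating (II.1) gives

$$W(f)=\sum_uP(u)\sum_z\zeta_u(z)\,\mathbb E_P[f\mid u,z].$$

In particular $W\ll P$, and

$$\operatorname{Var}W(f)=\sum_{u,z}P(u,z)\big(\mathbb E_P[f\mid u,z]-\mathbb E_P[f\mid u]\big)^2.\tag{IV.7}$$

*Part (i).* Let $f_i=\mathbb E_P[f\mid X_{\le i}]-\mathbb E_P[f\mid X_{<i}]$. Given its parents, $X_i$ is independent of $X_{<i}$. So for a context $u$ of node $i$, the difference in (IV.7) equals $\mathbb E_P[f_i\mid u,z]$. By Jensen's inequality and the orthogonality of martingale differences,

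$$\operatorname{Var}W(f)\le\sum_i\mathbb E_Pf_i^2=\operatorname{Var}_Pf.$$

For the other two parts, Cauchy–Schwarz gives

$$\big(\mathbb E\|W_Y\|_1\big)^2\le\sum_y\frac{\operatorname{Var}W(Y=y)}{P(Y=y)}.\tag{IV.8}$$

*Part (ii).* Fix an event $B$ with $P(B)>0$. For a context $u$ of node $i$ with $P(u\mid B)>0$, let $\nu_u$ be the law of $X_i$ given $u$ and $B$. Bayes' rule turns (IV.7) into

$$\operatorname{Var}W(B)=P(B)^2\sum_uP(u\mid B)^2\sum_z\frac{(\nu_u(z)-\vartheta_u(z))^2}{P(u,z)}.$$

The vector $\nu_u-\vartheta_u$ sums to zero. Together with Pinsker's inequality, this gives

$$\|\nu_u-\vartheta_u\|_2^2\le\tfrac12\|\nu_u-\vartheta_u\|_1^2\le\mathsf{KL}(\nu_u\|\vartheta_u).$$

By convexity of the KL divergence and its chain rule,

$$\begin{aligned}\sum_uP(u\mid B)\,\mathsf{KL}(\nu_u\|\vartheta_u)&\le\sum_i\mathbb E_P\Big[\mathsf{KL}\big(P(X_i=\cdot\mid X_{<i},B)\,\big\|\,\vartheta_{(i,X_{\mathrm{pa}(i)})}\big)\,\Big|\,B\Big]\\&=\mathsf{KL}\big(P(\cdot\mid B)\,\|\,P\big)=\log\frac1{P(B)}.\end{aligned}$$

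Using $P(u,z)\ge\lambda(P)$ and $P(u\mid B)\le1$, we obtain

$$\operatorname{Var}W(B)\le\frac{P(B)^2}{\lambda(P)}\log\frac1{P(B)}.$$

Substituting $B=\{Y=y\}$ in (IV.8) proves (ii).

*Part (iii).* The right side of (IV.8) is the trace of the covariance matrix of the vector $\big(W(Y=y)/\sqrt{P(Y=y)}\big)_y$. Applying (i) to functions of $Y$ shows that all its eigenvalues are at most one. Its rank is at most $d$, and hence so is its trace. □

## Appendix: Remaining Proofs

*Proof of Corollary III.3.* A trajectory of $T$ sweeps from the uniform law is a Bayesian network with $p(T+1)$ nodes, in-degree at most $\Delta$, and row entries at least $\alpha$. We simulate $n$ independent trajectories from samples of $P$.

For each sweep and each color, take a fresh batch of $\lceil2n\alpha^{-\Delta}\rceil$ samples. To update site $i$ in a trajectory, take the first sample in the batch that agrees with the trajectory on the neighbors of $i$ and has not yet been used for site $i$. Copy its value at $i$.

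Given the coordinates outside the color class, the coordinates inside it are independent and follow the Gibbs conditionals. The simulation would therefore be exact if any shortage of matching samples were filled by fresh draws. Each neighborhood configuration has probability at least $\alpha^\Delta$, so a shortage occurs with probability at most $Tp2^\Delta e^{-n/4}$.

Take $n=C_{\Delta,\alpha}\eta^{-2}(k\log(epT/k)+\log(1/\delta))$. Apply Theorem III.1(a), with $\lambda\ge\alpha^{\Delta+1}$ and failure probability $\delta/2$, and output the last layer of the fitted network. The triangle inequality gives error at most $2\eta$.

Under Dobrushin's condition, couple the sampler to a stationary copy using optimal single-site couplings. Each sweep multiplies the largest single-site disagreement probability by at most $\beta$. After $T$ sweeps the $\mathcal L^{(k)}$ distance is thus at most $k\beta^T$. □

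*Proof of Theorem III.5, part 3.* Write $p=2m+1$. Let $Z_0$ be a uniform sign, and let $V_1,\dots,V_m$ be independent Bernoulli$(2\lambda)$ variables. Give $Z_j$ the parents $Z_{j-1}$ and $V_j$, and let $Z_j=Z_{j-1}$ deterministically. Then $\gamma(P)=\lambda(P)=\lambda$ and $P(Z_0\ne Z_m)=0$.

Condition on the observed values of $Z_0$. We may assume that each sign has frequency at least $2/5$, since otherwise the error already exceeds $1/10$. Call $j$ *blind* if $V_j=1$ in some sample with $Z_0=-1$ but in no sample with $Z_0=+1$. These events are independent, each with probability at least

$$2\lambda(1-2\lambda)^n\ge2\lambda e^{-4\lambda n}\ge2\lambda p^{-1/2}.$$

The expected number of blind indices is at least $p^{3/10}/2$, whereas $n\le p^{1/5}\log p$. For large $p$, there are therefore at least $2n$ blind indices with probability at least $1/2$.

Under $Q$, the sequence $(Z_j)$ is a Markov chain. Its kernels $K_j$ satisfy $K_j(+\mid+)-K_j(+\mid-)\in[0,1]$, and these differences multiply under composition. At a blind index, $Q(V_j=1)\ge1/n$ and the unseen row is uniform, so the difference is at most $1-1/(2n)$. The end-to-end difference is thus at most $e^{-1}<1/2$. Hence one of the two initial signs ends up reversed with probability at least $1/4$, and $Q(Z_0\ne Z_m)\ge\frac25\cdot\frac14=\frac1{10}$. □
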